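# Approximating polyhedra by exchange capacities along their edge directions

Claude

*Autonomous unpublished manuscript*

**Abstract** A base polyhedron is controlled by the exchange capacities at any one of its points. We show that a form of this property holds for every pointed polyhedron, with no dependence on the dimension or on numerical data. If the edges have at most $m$ directions, then around each of its points the polyhedron lies within a factor $2^{O(m^4)}$ of the convex hull of its chords in those directions. For down-monotone polyhedra whose edge vectors have support size at most two, the Minkowski sum of these chords contains the polyhedron, with factor one. With support size three a factor $2^{\Omega(m)}$ is needed, already in dimension nine. For skew-bisubmodular polyhedra on $n$ elements, with their standard edge vectors, the factor for the Minkowski sum is $O(n)$ whatever the skew. Finally, given the edge and recession directions of a rational pointed polyhedron, a point in it, and an oracle for its support function, we compute all exchange capacities within a factor of two by a strongly polynomial reduction to explicit linear programming.

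**Keywords** Exchange capacity · Edge directions · Polybasic polyhedra · Skew-bisubmodular functions · Strongly polynomial algorithms

**Mathematics Subject Classification** 90C27 · 52B40 · 52B05

## 1 Introduction

Combinatorial algorithms for submodular functions move a base along vectors $\chi_u-\chi_v$, as far as the exchange capacities allow. The difference between any base and a given base $y$ is a sum of such moves, each within its capacity at $y$ (see [5]). Thus quadratically many numbers, measured at one point, approximately describe a polyhedron with exponentially many facets. In dual form, Devanur et al. [4] showed that a nonnegative submodular function vanishing on the empty set and the ground set is within a factor $n^2/4$ of a directed cut function.

For the skew-bisubmodular functions of Huber et al. [12] the edge vectors are scaled. Fujishige and Tanigawa [7] gave combinatorial minimization algorithms whose running times are polynomial in $n$ and in the largest ratio $\beta$ of the scaling factors. The parameter $\beta$ enters because the factors multiply along augmenting path-sequences. This raises the question of how much of the exchange property is due to submodularity, and how much merely to having few edge directions.

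Let $P$ be a pointed polyhedron, let $E=-E$ consist of $2m$ vectors covering its edge directions, and let $y\in P$. Define the *exchange capacity*
$$c(y,a)=\sup\{\lambda\ge0\mid y+\lambda a\in P\}\qquad(a\in E).$$
Let $C(y)$ be the closed convex hull, and $Z(y)$ the Minkowski sum, of the segments or rays $[0,c(y,a)]\,a$ $(a\in E)$. Then $y+C(y)\subseteq P$ and $C(y)\subseteq Z(y)\subseteq mC(y)$. In this paper we prove the following.

- Always $P\subseteq y+K_mC(y)$, where $K_m=2^{O(m^4)}$ depends only on $m$ (Theorem 1). Consequently, a nonnegative convex function on a polytope that is affine on the cells of $m$ hyperplanes is within the factor $K_m$ of a maximum of hinge functions on the same hyperplanes (Corollary 1; the facets of the polytope count among the hyperplanes).
- If $P$ is down-monotone and its edge vectors have support size at most two, then $P\subseteq y+Z(y)$ (Theorem 2). With support size three the factor can be exponential in $m$ (Theorem 3).
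- For skew-bisubmodular polyhedra with their standard edge vectors, $P\subseteq y+O(n)Z(y)$ independently of $\beta$ (Theorem 4).
- Given $E$, the recession directions, $y\in P$, and a support function oracle, the capacities can be approximated by a strongly polynomial reduction to linear programming (Theorem 5). The reduction uses Theorem 1 and is polynomial because $\log K_m$ is.

Two difficulties distinguish Theorem 1 from the classical case.

1. Uncrossing is not available. One can walk from $y$ to any vertex along edge directions, but when $y$ is on the boundary the long steps of the walk may all be infeasible at $y$. We take a separating vector for each direction of small capacity and perturb the objective by a weighted sum of these vectors. The weights are adjusted so that the directions disappear from the walk one at a time.
2. Edge directions may be arbitrarily close to each other, and capacities are discontinuous in the data. Hence the weights may have to grow by unbounded factors. We control the resulting loss by counting breakpoints on a line, rather than counting doublings.

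The closest earlier results are the exchange property and the theorem of [4] mentioned above, both of which use all the vectors $\chi_u-\chi_v$. Theorem 2 is stronger even for submodular functions, since it uses only directions that actually occur as edges. Polyhedra with edge vectors of support size at most two are the *polybasic* polyhedra of Fujishige et al. [6]. Edge directions were used for convex maximization by Onn and Rothblum [14], and approximating a function everywhere from an oracle was studied by Goemans et al. [10]. Dadush et al. [3] solve linear programs in the oracle model in time depending on a condition number. Our proofs use the parametric paths of Gass and Saaty [9]. Looking for long straight pieces on a logarithmic scale is familiar from [1], and the progress measure in Sect. 5 resembles the trapped variables of [13].

We do not close the gap between $2^{\Omega(m)}$ and $2^{O(m^4)}$, and we do not know whether down-monotonicity can be dropped from Theorem 2.

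Section 2 collects notation and basic facts. Section 3 proves the general bound, Sect. 4 treats edge vectors of small support, and Sect. 5 gives the algorithm.

## 2 Definitions and preliminaries

Let $V$ be a set of $n$ elements, $\chi_v$ the unit vector of $v\in V$, and $\mathbf 1$ the all-one vector. We write $s^+=\max\{s,0\}$, use $\wedge$ and $\vee$ for the componentwise minimum and maximum, and put $\infty\cdot0=0$.

Throughout, $P\subseteq\mathbb R^V$ is a pointed polyhedron. The set $E$ consists of $m\ge1$ opposite pairs of nonzero vectors on distinct lines, and every edge of $P$, bounded or not, is parallel to a member of $E$. For a fixed $y\in P$ we write $c(a)=c(y,a)$, and define $c(a)$ by the same formula for positive multiples of members of $E$. Put
$$F(r)=\sup\{r\cdot(p-y)\mid p\in P\}.$$
This function is nonnegative, convex and positively homogeneous. Its domain is the full-dimensional cone of all $r$ such that $a\cdot r\le0$ for every recession direction $a\in E$. The support functions of $C(y)$ and $Z(y)$ are $\max_a c(a)(a\cdot r)^+$ and $\sum_a c(a)(a\cdot r)^+$. By linear programming duality,
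$$c(a)=\min\{F(r)\mid a\cdot r=1\}.\tag{1}$$

A vertex maximizes a linear function if and only if no edge at it is improving. Hence $F$ is affine on any segment of its domain along which every $a\cdot r$ $(a\in E)$ keeps its sign. Call $r$ *generic* if $a\cdot r\ne0$ for all $a\in E$. A generic point of the domain is an interior point, and $F$ is differentiable there. When $r$ crosses a single hyperplane from $a\cdot r<0$ to $a\cdot r>0$, the gradient changes by a nonnegative multiple of $a$.

We call $P$ *down-monotone* if $p'\le p\in P$ implies $p'\in P$. In this case the domain of $F$ lies in $\mathbb R^V_{\ge0}$. We use the following result of [6]: if all edge vectors of a pointed polyhedron have support size at most two, then its support function is submodular on each orthant. Since $F\ge0$, this gives
$$F(r\wedge r')\le F(r)+F(r')\qquad(r,r'\in\mathbb R^V_{\ge0}).\tag{2}$$

Finally we recall skew-bisubmodularity from [7, 8]. Let $\alpha^+(v)\ge\alpha^-(v)>0$ for $v\in V$. A *signed set* $X$ assigns a sign $\pm$ to some elements of $V$, and $\chi^\alpha_X=\sum_{v^\sigma\in X}\sigma\alpha^\sigma(v)\chi_v$. The signed set $X\cap Y$ keeps the signs on which $X$ and $Y$ agree. The signed set $X\cup_tY$ is their union, except that an element with conflicting signs gets $+$ if $\alpha^-(v)/\alpha^+(v)\le t$ and is dropped otherwise. A function $f$ with $f(\emptyset)=0$ is *$\alpha$-bisubmodular* if
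$$f(X)+f(Y)\ge f(X\cap Y)+\int_0^1f(X\cup_tY)\,dt.\tag{3}$$
Its polyhedron is $\mathrm P^\alpha(f)=\{p\mid p\cdot\chi^\alpha_X\le f(X)\text{ for all }X\}$. The support function of this polytope equals $f(X)$ at $\chi_X^\alpha$ and is linear on the cone spanned by the vectors $\chi^\alpha_X$ of any chain. Its edges are parallel to the *standard edge vectors* $\chi_v$ and $\sigma\chi_u/\alpha^\sigma(u)-\tau\chi_v/\alpha^\tau(v)$, where $u\ne v$ and $\sigma,\tau\in\{+,-\}$.

## 3 General polyhedra

**Theorem 1** *There is $K_m=2^{O(m^4)}$ such that for every pointed polyhedron $P$ with at most $m$ edge directions and every $y\in P$,*
$$F(x)\le K_m\max_{a\in E}c(y,a)(a\cdot x)^+\qquad(\forall x\in\mathbb R^V).$$
*Equivalently, $y+C(y)\subseteq P\subseteq y+K_mC(y)$.*

### 3.1 Separating vectors and weights

Translate $P$ so that $y=0$, and fix $x$. By scaling $P$, it suffices to show that $F(x)<K_m$ whenever $c(a)(a\cdot x)^+<1$ for all $a\in E$. Assume the latter and let
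$$A=\{a/(a\cdot x)\mid a\in E,\ a\cdot x>0\}.$$
Then $|A|\le m$, and no member of $A$ lies in $P$. In particular no member of $A$ is a recession direction, so $F(x)$ is finite. Since $0\in P$, separation gives for each $b\in A$ a vector $r_b$ with
$$r_b\cdot b=1,\qquad r_b\cdot p\le1\quad(\forall p\in P).$$
For a weight vector $w\in\mathbb R^A_{\ge0}$ define
$$|w|=\sum_bw_b,\quad v_w=\sum_bw_br_b,\quad N_w(p)=\sum_bw_b|r_b\cdot p|,\quad\Phi(w)=F(x+v_w).$$
Note that $N_w$ is a seminorm and $\Phi(w)$ is finite. From $r_b\cdot p\le1$ we get
$$N_w(p)\le2|w|-v_w\cdot p\qquad(\forall p\in P),\tag{4}$$
$$\Phi(w')\ge\Phi(w)-|w|\qquad(0\le w'\le w).\tag{5}$$

Write $P_t=\{p\in P\mid x\cdot p=t\}$. The next lemma provides a long edge on a parametric path. Its proof is given in Sect. 3.3.

**Lemma 1** *Let $v$ be bounded above on $P$, let $0<T\le F(x)$, and let $\Lambda>1$. There are $s\in[T\Lambda^{-m},T\Lambda^{-1}]$, $e\in A$ and $p\in P$ such that $p$ maximizes $v$ on $P_s$ and $p+(\Lambda-1)se$ maximizes $v$ on $P_{\Lambda s}$.*

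Call $a\in A$ *light* for $w$ if $N_w(a)\le1/8$, and *heavy* if $N_w(a)>2$. We say that $w$ is *separated* if every $a\in A$ is light or heavy.

**Lemma 2** *Let $\gamma\ge2$ and $\Lambda=16\gamma$. Suppose that $w$ is separated, $\Phi(w)>0$, and $\Phi(w)\ge4|w|\Lambda^m$. Then there is a light $e\in A$ such that $\Phi(w')\ge\Lambda^{-m}\Phi(w)$ for every $w'\ge0$ with $w'_e\le\gamma w_e$ and $w'_b\le2w_b$ $(b\ne e)$.*

*Proof* Let $z$ maximize $x+v_w$ on $P$, and put $T=\Phi(w)/2$. Then $x\cdot z\ge\Phi(w)-|w|\ge T$ and $v_w\cdot z\ge-x\cdot z$. Considering the segment from $0$ to $z$, we see that the maximum of $v_w$ on $P_t$ is at least $-t$ for $0\le t\le T$.

Apply Lemma 1 with $v=v_w$, and put $p'=p+(\Lambda-1)se$. Since $s\ge2|w|$, (4) gives $N_w(p)\le2s$ and $N_w(p')\le(\Lambda+1)s$. Hence
$$N_w(e)\le\frac{\Lambda+3}{\Lambda-1}<2,$$
so $e$ is light. It follows that $N_w(p')\le2s+\Lambda s/8$.

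Since $r_e\cdot e>0$, we also have $w_e\,r_e\cdot p'\ge w_e\,r_e\cdot p\ge-2s$. Therefore
$$\Phi(w')\ge(x+v_{w'})\cdot p'\ge\Lambda s-2\Big(2s+\frac{\Lambda s}8\Big)-2\gamma s\ge\frac{\Lambda s}2\ge\Lambda^{-m}\Phi(w).\qquad\square$$

### 3.2 Proof of Theorem 1

Put
$$\Gamma=64m\cdot32^{m^2},\qquad\Delta=2\,(2\cdot32^m)^{m+1}(16\Gamma)^m,\qquad K_m=4m\Gamma(16\Gamma)^m\Delta^{m+1}.$$
Then $K_m=2^{O(m^4)}$. Suppose to the contrary that $F(x)\ge K_m$.

Starting from $w=0$, we perform $m+1$ rounds of the three steps below. We will check that all weights stay at most $\Gamma$, and that $\Phi$ decreases by a factor of at most $\Delta$ within a round. Hence $\Phi(w)\ge4m\Gamma(16\Gamma)^m$ at every weight vector considered, and Lemma 2 applies to each separated one with $\gamma=2$ or $\gamma=\Gamma$.

*Step 1.* The intervals $(32^j/16,\,2\cdot32^j]$ $(j=0,\dots,m)$ are disjoint, so one of them contains no value $N_w(a)$ with $a\in A$. Divide $w$ by the corresponding $32^j$. By (5), $\Phi$ decreases by a factor of at most two. Now every $a\in A$ is either heavy or belongs to
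$$L=\{a\in A\mid N_w(a)\le1/16\}.$$
By Lemma 2, $L\ne\emptyset$.

*Step 2.* Define $d_b=0$ for $b\notin L$ and
$$d_b=\frac1{16m\max_{a\in L}|r_b\cdot a|}\qquad(b\in L).$$
For $\theta\in[0,1]$, the vector $w(\theta)=w+\theta d$ is separated and its set of light vectors is $L$. The function $\varphi(\theta)=\Phi(w(\theta))$ is nonnegative, and it has at most $m+1$ affine pieces because a line crosses each hyperplane $a\cdot r=0$ at most once.

Let $[\theta_1,\theta_2]$ be a piece and put $\theta'=\max\{\theta_1,\theta_2/2\}$. This point lies in the first half of the piece, so $\varphi(\theta')\ge\varphi(\theta_1)/2$. Since $w(\theta_2)\le2w(\theta')$, Lemma 2 with $\gamma=2$ gives $\varphi(\theta_2)\ge32^{-m}\varphi(\theta')$. Taking the pieces in order, we obtain
$$\varphi(1)\ge(2\cdot32^m)^{-(m+1)}\varphi(0).$$
Replace $w$ by $w(1)$. For $b\in L$ we have $w_b\le N_w(b)\le1/8$.

*Step 3.* Let $e\in L$ be given by Lemma 2 with $\gamma=\Gamma$, and multiply $w_e$ by $\Gamma$. Then $\Phi$ decreases by a factor of at most $(16\Gamma)^m$, and all weights are at most $\Gamma$. Let $a\in L$ attain the maximum in the definition of $d_e$. Then
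$$N_w(a)\ge\Gamma d_e|r_e\cdot a|=4\cdot32^{m^2}.$$

Weights decrease only in Step 1, by a factor of at most $32^m$ per round. So the vector $a$ found in Step 3 is heavy in all the remaining rounds, of which there are at most $m$. Each round therefore removes a new member of $A$ from all later sets $L$. Hence $L=\emptyset$ by round $m+1$, which contradicts Step 1. $\square$

### 3.3 Proof of Lemma 1

Choose a sequence $v_k\to v$ in the domain of $F$ such that, for every real $\theta$, no two nonparallel members of $E$ are orthogonal to $v_k+\theta x$. This is possible because the domain is full-dimensional and the condition excludes only finitely many hyperplanes.

The function $\psi_k(t)=\max\{v_k\cdot p\mid p\in P_t\}$ is concave and piecewise affine on $[0,T]$. On a piece of slope $-\theta$, the maximum is attained on the face of $P$ maximizing $v_k+\theta x$. All edges of this face are parallel, so the face is itself an edge. It is parallel to some $e\in A$, and $\theta=-e\cdot v_k$. Thus $\psi_k$ has at most $m$ pieces, and one of the $m$ intervals $[T\Lambda^{-j-1},T\Lambda^{-j}]$ $(0\le j<m)$ lies within a single piece.

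Pass to a subsequence on which this interval and the edge are constant. The two points of the edge lying over the ends of the interval maximize every $v_k$ on their slices. Hence they also maximize $v$. $\square$

### 3.4 Convex functions on an arrangement

Let $D$ be a full-dimensional polytope. Let $H=-H$ be a set of at most $2m$ nonconstant affine functions, some of which define $D$ by inequalities $h\le0$. We call $G\colon D\to\mathbb R$ *$H$-convex* if it is convex and is affine on every cell of the arrangement $\{h=0\}$ $(h\in H)$ within $D$. For nonnegative $G$ put
$$u_h=\inf\{G(x)/h(x)\mid x\in D,\ h(x)>0\}.$$

**Corollary 1** *Every nonnegative $H$-convex function $G$ satisfies*
$$\max_{h\in H}u_hh(x)^+\le G(x)\le K_m\max_{h\in H}u_hh(x)^+\qquad(\forall x\in D).$$

*Proof* Let $P$ be the polyhedron of affine functions that are at most $G$ on $D$. Its support function is the homogenization of $G$, defined on the cone over $D$. So $P$ is pointed and its edges are parallel to members of $H$. Moreover $0\in P$ and $c(0,h)=u_h$. Apply Theorem 1. $\square$

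## 4 Edge vectors of small support

### 4.1 Support size two

**Theorem 2** *Let $P$ be a pointed down-monotone polyhedron whose edge vectors have support size at most two. Then $P\subseteq y+Z(y)$ for every $y\in P$.*

We may assume that all members of $E$ have support size at most two.

We first reduce to the case where $y$ is a vertex. Write $y=\sum_k\lambda_ky_k-\sum_{a\in E}\mu_aa$, where the first sum is a convex combination of vertices, $\mu\ge0$, and $-a$ is a recession direction whenever $\mu_a>0$. Then
$$c(y,a)\ge\sum_k\lambda_kc(y_k,a)+\mu_a.$$
Since $z-y=\sum_k\lambda_k(z-y_k)+\sum_a\mu_aa$ for $z\in P$, the claim for the vertices $y_k$ implies the claim for $y$.

So let $y$ be a vertex, and take a generic point of its normal cone. This point is positive, and after scaling the coordinates we may assume that it is $\mathbf 1$. Thus $\mathbf 1$ is generic and $F$ vanishes near it.

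Let $s$ be a generic point of the domain. By (2), $s\wedge\tau\mathbf 1$ is in the domain for all $\tau\ge0$. It is generic for all but finitely many $\tau$, and at those generic values
$$\frac d{d\tau}F(s\wedge\tau\mathbf 1)=\sum_{k:\,s_k>\tau}\partial_kF(s\wedge\tau\mathbf 1).\tag{6}$$

Let $E'$ be the set of vectors $\chi_i-\gamma\chi_j$ with $\gamma>1$ that are positive multiples of members of $E$. The key step is the following bound on one partial derivative.

**Lemma 3** *Let $q$ be a generic point of the domain with $q\le\mathbf 1$ and $q_i=1$. Then $\partial_iF(q)$ is at most the sum of $c(a)$ over all $a\in E'$ with $a(i)=1$ and $a\cdot q>0$.*

*Proof of Theorem 2* Let $x$ be a generic point of the domain. Integrate (6) with $s=x$ over $\tau>0$, and bound each term by Lemma 3 with $q=(x\wedge\tau\mathbf 1)/\tau$. A vector $a=\chi_i-\gamma\chi_j\in E'$ contributes exactly when $\gamma x_j<\tau<x_i$. Hence
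$$F(x)\le\sum_{a\in E'}c(a)(a\cdot x)^+\le\sum_{a\in E}c(a)(a\cdot x)^+.$$
This extends to the whole domain by continuity. Outside the domain the last sum is infinite. $\square$

To prove Lemma 3 we use a comparison principle.

**Lemma 4** *Let $r,r'$ be generic points of the domain. If every $a\in E$ with $a(k)>0$ and $a\cdot r>0$ satisfies $a\cdot r'>0$, then $\partial_kF(r)\le\partial_kF(r')$.*

*Proof* After a slight perturbation, the segment from $r$ to $r'$ crosses one hyperplane at a time. The gradient changes by nonnegative multiples of vectors $a$ with $a\cdot r<0<a\cdot r'$. Each has $a(k)\ge0$, since otherwise $-a$ violates the assumption. $\square$

The bound on the support size gives the following implication for $a\in E$ and $\tau>0$:
$$0\le r\le\tau\mathbf 1,\quad r_k=\tau,\quad a(k)>0,\quad a\cdot\mathbf 1>0\quad\Longrightarrow\quad a\cdot r>0.\tag{7}$$
Comparing with $\mathbf 1$ in Lemma 4, we get $\partial_kF(r)\ge0$ whenever $r_k$ is a largest coordinate of a generic point $r$ of the domain.

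*Proof of Lemma 3* Let $J$ be the set of $j$ for which some $\chi_i-\gamma\chi_j\in E'$ is positive on $q$. For $j\in J$ let $a_j=\chi_i-\gamma_j\chi_j$ be the one with the largest $\gamma$, and put $c_j=c(a_j)$, which is finite. It suffices to show $\partial_iF(q)\le\sum_jc_j$.

For $\varepsilon\ge0$ define
$$R_\varepsilon=\{r\in\operatorname{dom}F\mid r\le\mathbf 1,\ r_i=1,\ a_j\cdot r\ge\varepsilon\ (j\in J)\},\qquad g(\varepsilon)=\min_{R_\varepsilon}F.$$
Fix a sufficiently small $\varepsilon>0$, so that in particular $a_j\cdot q>\varepsilon$ for all $j\in J$. We estimate $g(\varepsilon)$ from both sides.

*Lower bound.* Let $s\in R_\varepsilon$ be generic, and consider a generic $r=s\wedge\tau\mathbf 1$ with $1-\varepsilon<\tau<1$. Suppose that $a\in E$ has $a(i)>0$ and $a\cdot q>0$. If $a\cdot\mathbf 1>0$, then $a\cdot r>0$ by (7). Otherwise $a$ is a positive multiple of $\chi_i-\gamma\chi_j$ with $j\in J$ and $\gamma\le\gamma_j$, and $a\cdot r>0$ because $\gamma_js_j\le1-\varepsilon<\tau$. So Lemma 4 gives $\partial_iF(r)\ge\partial_iF(q)$. The other terms in (6) are nonnegative, and hence
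$$F(s)\ge F(s\wedge(1-\varepsilon)\mathbf 1)+\varepsilon\,\partial_iF(q).$$
The point $(s\wedge(1-\varepsilon)\mathbf 1)/(1-\varepsilon)$ lies in $R_0$. Also, generic points are dense in $R_\varepsilon$, since slightly decreasing the coordinates of $q$ other than $q_i$ gives an interior point relative to $r_i=1$. Therefore
$$g(\varepsilon)\ge(1-\varepsilon)g(0)+\varepsilon\,\partial_iF(q).\tag{8}$$

*Upper bound.* Let $r^0$ attain $g(0)$. By (1), for each $j\in J$ there is $r^j\ge0$ with $\eta_j:=a_j\cdot r^j>0$ and $F(r^j)=c_j\eta_j$. Its $i$th coordinate is positive, so we may scale it to one, and then $\eta_j\le1$. Put $\kappa_j=\varepsilon(1-\eta_j)/\eta_j$ and
$$s=\varepsilon\Big(\mathbf 1\wedge\bigwedge_jr^j\Big)+\sum_j\kappa_j(r^0\wedge r^j)+\Big(1-\varepsilon-\sum_j\kappa_j\Big)r^0.$$
For small $\varepsilon$ this is a convex combination of points of $R_0$. Moreover $a_j\cdot s\ge(\varepsilon+\kappa_j)\eta_j=\varepsilon$, so $s\in R_\varepsilon$. By convexity and (2),
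$$g(\varepsilon)\le F(s)\le(1-\varepsilon)g(0)+\sum_j(\varepsilon+\kappa_j)c_j\eta_j=(1-\varepsilon)g(0)+\varepsilon\sum_jc_j.$$
Comparing this with (8) proves the lemma. $\square$

*Remark* Let $f\ge0$ be submodular with $f(\emptyset)=f(V)=0$. Join $u$ and $v$ if $f(S+u)+f(S+v)>f(S)+f(S+u+v)$ for some $S\subseteq V\setminus\{u,v\}$. Apply Theorem 2 to the submodular polyhedron of $f$ at $y=0$. It shows that $f$ is approximated by a directed cut function on this graph, within a factor equal to the largest number of edges in a cut. For the complete graph this is the bound $n^2/4$ of [4].

### 4.2 Support size three

**Theorem 3** *For every integer $L\ge1$ there is a pointed down-monotone polyhedron $P\subseteq\mathbb R^9$ containing $0$, with at most $9L+26$ edge directions, all of support size at most three, such that $P\subseteq K\,Z(0)$ implies $K\ge(3/2)^L/3$.*

*Proof* Let $V=\{0,\dots,8\}$. Let $\mathcal C$ be the full-dimensional cone defined by the $17$ inequalities $r\ge0$ and
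$$r_1+r_2\le r_7,\qquad r_7+r_3\le18r_j\quad(j=4,5,6),$$
$$r_4+r_5\le r_8,\qquad r_8+r_6\le18r_i\quad(i=1,2,3).$$
Put $I_l=\{1,2,3\}$ for even $l$ and $I_l=\{4,5,6\}$ for odd $l$, and let $t_l=(3/2)^l$. Let $P$ be the sum of the polar cone of $\mathcal C$ and the convex hull of $0$ and the points
$$t_l\chi_0-15^l\chi_i\qquad(0\le l\le L,\ i\in I_l).$$
Then $P$ is pointed and down-monotone. We take $y=0$. Writing $b_l(r)=15^l\min_{i\in I_l}r_i$ and $t_{-1}=b_{-1}=0$, we have
$$F(r)=\max_{-1\le l\le L}\big(t_lr_0-b_l(r)\big)\qquad(r\in\mathcal C).$$

The inequalities of $\mathcal C$ give $\min_{I_{l+1}}r\ge\frac16\min_{I_l}r$, and hence $b_{l+1}\ge\frac52b_l$. Put $\theta_l=(b_l-b_{l-1})/(t_l-t_{l-1})$. In the interior of $\mathcal C$ we have $\theta_1\ge3b_0>\theta_0$ and
$$\theta_{l+1}\ge\frac{b_l}{t_l-t_{l-1}}>\theta_l\qquad(l\ge1).$$
So the maximum defining $F$ is attained there by one level or by two consecutive levels.

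It follows that every bounded edge of $P$ is parallel to one of the following:

- one of the six vectors $\chi_i-\chi_{i'}$ with $i,i'\in I_l$;
- one of the three vectors $\chi_0-\chi_i$ with $i\in I_0$;
- one of the $9L$ vectors $(t_{l+1}-t_l)\chi_0+15^l\chi_i-15^{l+1}\chi_j$ with $0\le l<L$, $i\in I_l$, $j\in I_{l+1}$.

The unbounded edges are parallel to the normals of the $17$ inequalities. Let $E$ consist of all these vectors and their negatives.

Take $x=\chi_0$, so that $F(x)=(3/2)^L$. We bound the capacities of the members of $E$ with positive $0$th coordinate by (1). In each test point below, $r_7=r_1+r_2$ and $r_8=r_4+r_5$.

- For $r_0=r_1=\dots=r_6=1$ we have $F(r)=0$. Hence $c(\chi_0)=0$.
- For $r_0=2$ and $r_1=\dots=r_6=1$ we have $F(r)=1$. Hence $c(\chi_0-\chi_i)\le1$.
- For a vector $a$ of the third kind, take $r_0=0$, $r_i=16$, and the other five of $r_1,\dots,r_6$ equal to one. Then $r\in\mathcal C$, $F(r)=0$ and $a\cdot r=15^l>0$. Hence $c(a)=0$.

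Thus $\sum_ac(a)(a\cdot x)^+\le3$, and the theorem follows. $\square$

*Remark* The lower bound $2^{\Omega(m)}$ also holds for polytopes, without the restriction on supports. Take $\ell$ in the interior of the normal cone at $0$, and cut $P$ by $\ell\cdot p\ge-M$ for a large $M$. Each new edge lies in an unbounded two-dimensional face of $P$, so there are $O(L)$ new directions. They are orthogonal to $\ell$ and therefore have capacity zero at $0$.

### 4.3 Skew-bisubmodular polyhedra

Theorem 1 already gives a factor independent of the skew. Combining it in dimension two with the uncrossing argument of [4] makes the factor linear.

**Theorem 4** *Let $f$ be $\alpha$-bisubmodular, let $n\ge2$, and let $E$ consist of the standard edge vectors. Then for every $y\in\mathrm P^\alpha(f)$,*
$$\mathrm P^\alpha(f)\subseteq y+2K_6(n-1)Z(y).$$

*Proof* Linear functions of $\chi^\alpha_X$ satisfy (3) with equality. So $g(X)=f(X)-y\cdot\chi_X^\alpha$ is nonnegative and $\alpha$-bisubmodular. By (3), $g(X\cap Y)\le g(X)+g(Y)$, and the same holds for $X\cup Y$ when no signs conflict.

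For $u\ne v$, let $g_{uv}(X)$ be the minimum of $g$ over the signed sets agreeing with $X$ on $u$ and $v$, and let $X_{uv}$ attain it. Partial minimization preserves (3), so $g_{uv}$ is $\alpha$-bisubmodular on $\{u,v\}$. Its polygon $P_{uv}$ is the section of $\mathrm P^\alpha(f)-y$ by the $(u,v)$-plane.

We have $X=\bigcup_u\bigcap_{v\ne u}X_{uv}$, where $u$ ranges over the support of $X$. Hence $g\le2\sum_{\{u,v\}}g_{uv}$. The corresponding support functions are linear on each chain cone, so
$$\mathrm P^\alpha(f)-y\subseteq2\sum_{\{u,v\}}P_{uv}.$$
Each $P_{uv}$ has at most six edge directions, and its capacities at $0$ are those of $\mathrm P^\alpha(f)$ at $y$. Apply Theorem 1 to each $P_{uv}$, and note that a standard edge vector occurs for at most $n-1$ pairs. $\square$

## 5 Computing the exchange capacities

By (1), a capacity is the minimum of a nonnegative convex function. We need it to relative accuracy, and exactly when it is zero, in a number of steps independent of its magnitude.

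**Theorem 5** *Let $P$ be a rational pointed polyhedron. Suppose that we are given $E$ as a set of integer vectors, the recession directions among them, an oracle for the support function of $P$, a rational $y\in P$, and $\varepsilon\in(0,1)$. Then we can compute numbers $\tilde c(a)$ with*
$$(1-\varepsilon)\tilde c(a)\le c(y,a)\le\tilde c(a)\qquad(\forall a\in E)$$
*by a number of arithmetic operations, oracle calls and explicit linear programs that is polynomial in $n$, $m$ and $\log(1/\varepsilon)$. All numbers have size polynomial in the sizes of $E$, $y$, $\varepsilon$ and the largest size of a vertex of $P$.*

For $\varepsilon=1/2$ this gives an explicit function within a factor $2K_m$ of $F$ everywhere. It also gives the exact description
$$\{r\mid F(r)=0\}=\{r\mid a\cdot r\le0\text{ whenever }\tilde c(a)>0\}.$$

If all members of $E$ have support size at most two, the linear programs are minimum-cost generalized flow problems or their duals, which are solvable in strongly polynomial time [2]. A strongly polynomial algorithm for general linear programming has been announced in [15]; our proofs do not use it.

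### 5.1 Algorithm description

Let $G$ be a nonnegative $H$-convex function on $D\subseteq\mathbb R^n$, given by an evaluation oracle, and put $G^*=\min_DG$. We look for $z\in D$ with $(1-\varepsilon)G(z)\le G^*$. Set
$$M=|H|,\qquad K=K_M,\qquad\Lambda=2K^2,\qquad R=2^n(2\Lambda+1)+2.$$
The algorithm keeps upper bounds $w_h\ge u_h$ and a set $S$ of members of $H$ with $0<w_h<\infty$. They define
$$Q(g)=\{x\in D\mid w_hh(x)\le g\ (\forall h\in S)\}.$$
We use three subroutines.

*Moving to a vertex.* Given a point of $D$ and an $H$-convex function, we can find a vertex of the arrangement in $D$ with no larger value. Take a line through the point that is parallel to all hyperplanes containing it. The function is affine between the nearest hyperplanes on the two sides, so move to the better end. At most $n$ such moves suffice.

*Finding a frame.* Suppose that $Q=Q(g)$ is full-dimensional. Let $x^h$ maximize $h$ on $Q$, let $\bar x$ be the average of these $M$ points, and let $W_h$ be the width of $Q$ with respect to $h$. Writing $a_h$ for the gradient of $h$, define $\|d\|=\max_h|a_h\cdot d|/W_h$. Any two points of $Q$ are at distance at most one. Since $h(\bar x)\le h(x^h)-W_h/M$, the ball of radius $1/M$ about $\bar x$ lies in $Q$.

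For $j=1,\dots,n$, choose $d_j$ with $\|d_j\|=1$ orthogonal to $a_{h_1},\dots,a_{h_{j-1}}$, and then choose $h_j$ with $a_{h_j}\cdot d_j=W_{h_j}$. The matrix $(a_{h_i}\cdot d_j/W_{h_i})$ is unit lower triangular with entries in $[-1,1]$. Hence $x(\xi)=\bar x+\sum_j\xi_jd_j$ satisfies
$$\|\xi\|_\infty\le2^n\|x(\xi)-\bar x\|.\tag{9}$$

*Approximate optimization.* Suppose that a convex body is given by a membership oracle, a ball inside it, and a ball containing it. Then a point of the body within $\delta$ of the optimum of a linear objective can be found in time polynomial in the encoding lengths of the balls, the objective and $\delta$ [11, Sect. 4.3]. (A weak solution is made feasible by shrinking it towards the center.) We apply this to
$$B=\{(\xi,s)\mid\|\xi\|_\infty\le R,\ x(\xi)\in D,\ G(x(\xi))/(Kg)\le s\le2\}.$$

**Algorithm 1** $\mathsf{RelativeMin}(G,\varepsilon)$

0. Put $S:=\emptyset$ and $w_h:=\infty$ for all $h\in H$.
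1. Compute $g:=2\min_{x\in D}\sum_{h\in S}w_hh(x)^+$, the maximizers $x^h$ on $Q(g)$, and their average $\bar x$. If $g=0$, return $\bar x$ when $G(\bar x)=0$, and otherwise go to 5.
2. Compute a frame. If $G(\bar x\pm d_j/M)>Kg$ for some $j$ and some sign, go to 5.
3. Maximize each of $\pm\xi_j$ on $B$ to within $1$. If some point found has $\|\xi\|_\infty>R-2$, delete from $S$ an $h$ with $w_hh(x(\xi))>\Lambda g$, and go to 1.
4. Minimize $s$ on $B$ to within $\varepsilon/(2MK^2)$, and let $z=x(\xi)$ be the point found. If $G(z)\ge g/(2MK)$, return $z$. Otherwise delete from $S$ an $h$ with $w_hh(z)\ge g/(2M)$, and go to 1.
5. For each $h$ with $h(x^h)>0$, put $\rho:=G(x^h)/h(x^h)$ and move from $x^h$ to a vertex $z$ without increasing $G-\rho h$. If $G(z)=0$, return $z$; otherwise put $w_h:=\min\{w_h,G(z)/h(z)\}$. Finally put $S:=\{h\mid w_h<\infty\}$ and go to 1.

### 5.2 Analysis

Line 1 guarantees that $Q(g/2)\ne\emptyset$. Hence $Q(g)$ is full-dimensional when $g>0$. If line 3 is reached, then $B$ contains $\{\|\xi\|_1\le1/M\}\times[1,2]$, so the optimization subroutine applies. In line 5 we have $G(z)\le\rho h(z)$, so $h(z)>0$ unless $G(z)=0$. Thus $w_h\ge u_h$ is maintained.

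Call $h$ *tight* if $w_h$ is finite and $w_h\le Ku_h$. A tight $h$ remains tight.

**Lemma 5** *The deletions in lines 3 and 4 are possible, and they never delete a tight $h$. A point returned in line 4 satisfies $(1-\varepsilon)G(z)\le G^*$.*

*Proof* Take $z_0\in Q(g/2)$. If $x\in Q(\Lambda g)$, then $z_0+(x-z_0)/(2\Lambda)\in Q(g)$, and so $\|x-\bar x\|\le2\Lambda+1$. By (9), a point $x=x(\xi)$ with $\|\xi\|_\infty>R-2$ is therefore outside $Q(\Lambda g)$. So line 3 finds an $h$ to delete. Since $G(x)\le2Kg$, this $h$ satisfies
$$u_h\le\frac{2Kg}{h(x)}<\frac{2Kw_h}\Lambda=\frac{w_h}K.$$

If line 4 is reached, then $\|\xi\|_\infty\le R-1$ on $B$. By convexity, $B$ then covers the whole sublevel set $\{G\le2Kg\}$. Hence $G(z)\le G^*+\varepsilon g/(2MK)$, which proves the claim on the returned point.

By the definition of $g$, some $h\in S$ has $w_hh(z)\ge g/(2M)$. If $G(z)<g/(2MK)$, this $h$ satisfies $u_h\le G(z)/h(z)<w_h/K$. $\square$

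**Lemma 6** *Each execution of line 5 either terminates the algorithm or creates a new tight $h$.*

*Proof* By Lemma 5, $S$ always contains every tight $h$. Let $U=\max_hu_hh(x^h)^+$, and let $h$ attain the maximum. By Corollary 1, $G\le KU$ on $Q(g)$. Line 5 is reached only if $G>Kg$ somewhere on $Q(g)$, so $U>g$.

If $h$ were in $S$, we would have $U\le w_hh(x^h)\le g$. So $h\notin S$, and $h$ is not yet tight. Line 5 gives
$$w_h\le\frac{G(x^h)}{h(x^h)}\le\frac{KU}{h(x^h)}=Ku_h.\qquad\square$$

*Proof of Theorem 5* By Lemma 6, line 5 is executed at most $M+1$ times, with at most $M$ deletions between consecutive executions. So the algorithm has $O(M^2)$ iterations. The data passed to the optimization subroutine have size polynomial in $n$, $M$ and $\log(1/\varepsilon)$, because $\log K$ is polynomial in $M$. The only numbers carried between iterations are the $w_h$. Each is a ratio of values at a vertex of the arrangement, so sizes do not accumulate.

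It remains to express each capacity in this form. If $a$ is a recession direction, then $c(a)=\infty$. Otherwise the minimum in (1) is attained at a vertex of the arrangement cut on $a\cdot r=1$ by the hyperplanes of $E$ and the coordinate hyperplanes. By Cramer's rule this vertex satisfies $\|r\|_\infty<\Omega:=n!\,\mu^n+1$, where $\mu$ is the largest absolute entry in $E$. Let
$$D=\{r\in\operatorname{dom}F\mid a\cdot r=1,\ \|r\|_\infty\le\Omega\}.$$
After one variable is eliminated, $D$ is a full-dimensional polytope (or a single point if $n=1$). The restriction of $F$ to $D$ is $H$-convex, where $H$ comes from $E$ and the box and has $O(m+n)$ members. Run Algorithm 1 and put $\tilde c(a)=F(z)$. $\square$
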